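# On inadmissibility of the local time estimator of invariant density for ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Summary:** The local time estimator is the reference estimator of the invariant density of a scalar ergodic diffusion observed continuously up to time $T$. We prove that it is inadmissible under integrated squared error for every $T>0$. One estimator improves on it for all initial laws and all positive recurrent diffusions with a locally square integrable trend and a positive, locally Lipschitz diffusion coefficient. The improvement is strict whenever the risk is finite. Neither coefficient has to be known, and no bound on smoothness or mixing is assumed. For unit diffusion coefficient, this exact domination has no asymptotic cost: the dominating estimator can be chosen so that, in the stationary case, it is second order minimax simultaneously over the Sobolev classes of Dalalyan and Kutoyants of every integer smoothness $k\ge2$ and every radius. The optimal constant is one half of the value given by these authors.

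*Key words and phrases:* ergodic diffusion, invariant density, local time, inadmissibility, Stein phenomenon, second order minimax

## 1 Introduction

**The model.** We observe a path $\{X_t,\ 0\le t\le T\}$ of the solution of
$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t .\tag{1.1}$$
Let $\Sigma$ be the class of all pairs $(S,\sigma)$ such that $S$ is locally square integrable, $\sigma$ is positive and locally Lipschitz, and the diffusion is positive recurrent on $\mathbb R$. The function to be estimated is the invariant density
$$f(x)=\frac{\text{const}}{\sigma(x)^2}\exp\Big\{2\int_0^x\frac{S(y)}{\sigma(y)^2}\,dy\Big\}.$$
We write $\mathbf P_x,\mathbf E_x$ when $X_0=x$, and $\mathbf P_S,\mathbf E_S$ when $X$ is stationary.

The *local time estimator* $\ell$ is the continuous density of the occupation measure $T^{-1}\int_0^T\delta_{X_t}dt$. We compare another estimator $\bar f$ with it through the difference of losses
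$$D(\bar f)=\int_{\mathbb R}\big[(\bar f-f)^2-(\ell-f)^2\big]\,dx .$$

**First and second order efficiency.** In the stationary case $\ell$ is unbiased and, under regularity conditions, asymptotically efficient; see Kutoyants [11], and Aeckerle-Willems and Strauch [1] for the uniform norm. Dalalyan and Kutoyants [4], following Golubev and Levit [9], found that over a known Sobolev ball of smoothness $k$ the best possible improvement on $\ell$ has order $T^{-2k/(2k-1)}$. They left adaptation to the ball as an open problem.

Such results do not settle whether $\ell$ can be discarded. They need a known bound on smoothness and a time $T$ that is large compared with the mixing time, and without these smoothing can do great harm. For example, let $\sigma\equiv1$ and $S(x)=-\lambda x$, with $T$ fixed and $\lambda\to\infty$. The risk of $\ell$ tends to zero, while that of any kernel estimator with a fixed bandwidth tends to infinity.

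**Exact domination.** We ask whether $\ell$ can be improved in the sense of James and Stein [10], that is, for fixed $T$ and over the whole model. We prove two results.

1. For each $\alpha\in(0,1)$ there is an estimator $\check f_T$ such that
$$\mathbf E_xD(\check f_T)<0,\qquad \mathbf P_x\{D(\check f_T)<0\}\ge1-\alpha\tag{1.2}$$
for all $T>0$, $(S,\sigma)\in\Sigma$ and $x\in\mathbb R$ (Theorem 3.1). Integrating in $x$, we see that for any initial law its risk is strictly smaller than that of $\ell$ whenever the latter is finite.

2. In the submodel $\sigma\equiv1$, one estimator satisfies (1.2) for all $T,S,x$ and is also second order minimax over all the classes $\Sigma_*(k,R)$ defined below (Theorem 5.1).

To our knowledge, no finite sample domination of $\ell$ has been published. The closest results concern other models. For independent data, Read [16] improved on the empirical distribution function for fixed $F$ and large samples. Yet Cohen and Kuo [3] proved it admissible over all distributions, for squared error integrated against a finite measure. Thus asymptotic improvement need not imply inadmissibility. Yu [18] obtained inadmissibility for continuous distributions under an invariant weighted loss. Muandet et al. [13] dominate the empirical kernel mean over classes restricted by a known norm bound. Privault and Réveillac [15] obtain a Stein effect for the drift of a Gaussian process by Gaussian integration by parts.

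**The methodology.** We use no unbiased risk estimate. Instead, the path selects a scale at which $f$ is certified to be smoother than $\ell$. The selection inspects all finer scales, in the spirit of Lepski [12]. The main point is that the gain and the probability of a false certificate are governed by the same unknown integer, the first polynomially and the second exponentially.

The gain so obtained then pays for the rare failures of a second estimator. This is a blockwise Stein rule, as in Efromovich and Pinsker [6] and Cavalier and Tsybakov [2], which imitates Pinsker's filter [14]. For second order adaptation in a different model, see Golubev and Härdle [8]. Our lower bound uses Pinsker's prior and the integration by parts behind the van Trees inequality [7].

**The parameter set.** The following restrictions are used only in the asymptotic statements. Let $f_*(x)=\pi^{-1/2}e^{-x^2}$, which corresponds to $\sigma\equiv1$ and $S(x)=-x$. Fix $C_*,\nu_*\ge1$ and $0<\gamma_*<A_*$. For an integer $k\ge2$ and $R>0$, the class $\Sigma_*=\Sigma_*(k,R)$, taken from [4], consists of the models with $\sigma\equiv1$ and
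$$|S(x)|\le C_*(1+|x|)^{\nu_*},\qquad \operatorname{sgn}(x)S(x)\le-\gamma_*\ \text{ for }|x|>A_*,\qquad \|f^{(k)}-f_*^{(k)}\|^2\le R .$$
The optimal constant is
$$\Pi(k,R)=(2k-1)\,\kappa^{\frac{2k}{2k-1}}R^{-\frac1{2k-1}},\qquad \kappa=\frac{4k}{\pi(k-1)(2k-1)} .\tag{1.3}$$
It differs from the constant of [4] by a factor 2; see Remark 5.3.

**Notation.** We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean norms and lengths of intervals. The constants $C,c>0$ are absolute, except in asymptotic arguments over $\Sigma_*$, where they may depend on the fixed parameters. For a compact interval $J$ put
$$V(g,J)=\max_J\log g-\min_J\log g,$$
with $V=\infty$ if $g$ has a zero in $J$.

The trigonometric basis of period $p$ has frequencies $\omega_m=2\pi|m|/p$. It consists of $e_0=p^{-1/2}$, $e_m=\sqrt{2/p}\cos\omega_mx$ for $m>0$, and $e_m=\sqrt{2/p}\sin\omega_mx$ for $m<0$. For $m\ne0$ we have $e_m^2+e_{-m}^2=2/p$, and $\tilde e_m=\operatorname{sgn}(m)e_{-m}/\omega_m$ is a primitive of $e_m$. Standard facts of stochastic calculus are taken from [17].

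Section 2 describes the ideas informally, and Section 3 proves inadmissibility. Section 4 bounds the possible improvement, and Section 5 constructs a dominating estimator which attains this bound. The lemmas used along the way are stated and proved in Section 6.

## 2 Heuristic explanation

Let $\sigma\equiv1$. As a function of the space variable, the local time behaves at small scales like
$$d\ell(x)\approx\rho(x)f'(x)\,dx+2\sqrt{\ell(x)/T}\,dB_x,\qquad \rho=\ell/f,$$
where $B$ is a Brownian motion. The noise level is observable and the noise is rougher than $f$. Hence sufficiently fine details of $\ell$ are almost pure noise, and deleting them reduces the loss.

There are two difficulties. How fine the details must be depends on $f$ in an unbounded way. Also, the factor $\rho$ is unknown and may be far from one, since the path may have seen only a small part of the invariant mass.

We measure the irregularity of the model near $X_0$ by an integer $N$, and that of the path by a statistic $Z$. We then delete some details of $\ell$ at a scale which is a large negative power of $Z$. With probability at least $1/2$, the gain exceeds a fixed negative power of $N$. A loss is possible only if the noise conceals an irregularity of $f$ at a scale of order $1/N$ or smaller. This has probability at most $C\exp(-cN^{1/6})$. For small $N$ a loss is excluded altogether by a lower bound on $Z$. So the balance is favourable for every $N$.

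For large $T$ much more can be gained by shrinking frequencies of order $T^{1/(2k-1)}$. We do this only when the path passes a test, which includes a polynomial bound on $Z$. Whatever the trend, the expected harm is then smaller than any power of $1/T$ and of $1/N$, and the first gain covers it.

## 3 Inadmissibility

Put $s=\sigma(X_0)\sqrt T$. Given $X_0=x$, the process $(X_{Tt}-x)/s$, $0\le t\le1$, is again a diffusion of class $\Sigma$. Under this change $f$ and $\ell$ become $sf(x+s\,\cdot)$ and $s\ell(x+s\,\cdot)$, and $D$ is multiplied by $s$. It therefore suffices to define and study the estimator when
$$T=1,\qquad X_0=0,\qquad\sigma(0)=1 .\tag{3.1}$$

In this section $h$ always belongs to $\{1,\frac12,\frac14,\dots\}$, and $V_h(g)=V(g,[-h,h])$. Cut $[0,h]$ into $1/h$ cells of length $h^2$. Let $\varphi_i$ be the Haar function equal to $1/h$ and $-1/h$ on the two halves of the $i$th cell. Let $P_h$ be the orthogonal projection onto the span of these functions, and set
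$$Q_h=\frac{3\|P_h\ell\|^2}{\ell(0)h^3},\qquad q_h=\frac{3\|P_hf\|^2}{f(0)^2h^3}.$$
For an integer $n\ge1$, let $\mathcal E_n$ be the event that $1/n\le\ell(0)\le n$ and
$$\max\{V_h(\ell),\ V_h(\sigma^2),\ |Q_h-1|\}\le(nh)^{1/3}\qquad\text{for all }h\le1/n .$$
These events increase with $n$. Given an integer $n_0$, define
$$Z=\min\{n\ge n_0:\ \mathcal E_n\text{ occurs}\},\qquad \check f_T=\ell-P_{\hat h}\ell ,$$
where $\hat h$ is the largest $h\le Z^{-90}$. If $Z=\infty$, put $\check f_T=\ell$.

The construction does not require knowledge of $\sigma$. Indeed $\sigma^2(X_t)=d\langle X\rangle_t/dt$, and $[-h,h]$ lies in the range of the path whenever $V_h(\ell)<\infty$.

**Theorem 3.1** *Let $\alpha\in(0,1)$, and let $n_0$ be sufficiently large, depending only on $\alpha$. Then $\check f_T$ is a probability density, and (1.2) holds for all $T>0$, $(S,\sigma)\in\Sigma$ and $x\in\mathbb R$.*

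**Proof:** Assume (3.1). Let $N$ be the smallest integer $n\ge1$ such that
$$\max\{V_h(f),\ V_h(\sigma^2),\ q_h\}\le(nh)^{1/3}\qquad\text{for all }h\le1/n .\tag{3.2}$$
Since $f'$ is locally square integrable, $V_h(f)=O(h^{1/2})$. Poincaré's inequality on the cells gives $\|P_hf\|^2\le h^4\int_0^hf'^2$, so $q_h=O(h)$. Also $V_h(\sigma^2)=O(h)$. Hence $N<\infty$. Put $\bar N=\max(n_0,N^{24})$.

*Step 1: $Z$ is rarely too small.* We show that
$$\mathbf P\{Z^{12}<N\}\le C\exp(-cN^{1/6}).\tag{3.3}$$
The event is empty if $N\le n_0^{12}$. Otherwise it equals $\mathcal E_n$, where $n\ge n_0$ is the largest integer with $n^{12}\le N-1$. Condition (3.2) fails for $N-1$. So there is a nonrandom $h\le1/(N-1)\le n^{-12}$ such that
$$\max\{V_h(f),V_h(\sigma^2),q_h\}>n^{11/3}\delta,\qquad\text{where }\delta=(nh)^{1/3}\le n^{-11/3}.$$
If $V_h(\sigma^2)>\delta$, then $\mathcal E_n$ is empty. Assume therefore that $V_h(\sigma^2)\le\delta$.

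If $V_h(f)>2\delta$, Lemma 6.3 with $\lambda=1/n$ gives $\mathbf P(\mathcal E_n)\le Ce^{-c/\delta}\le C\exp(-ch^{-1/6})$.

In the remaining case $q_h>n^{11/3}\delta$, so that $\ell(0)q_h\ge n^{8/3}\delta$ on $\mathcal E_n$. Apply Lemma 6.5 with $2\delta$. On $\mathcal E_n$, outside an event of probability at most $4\exp(-ch^{-1/6})$, we get
$$Q_h-1\ge(1-C\delta)\ell(0)q_h-C\delta>\delta$$
if $n_0$ is large. This contradicts the definition of $\mathcal E_n$. So $\mathcal E_n$ is contained in the exceptional event, and (3.3) follows.

*Step 2: $Z$ is rarely too large.* We show that
$$\mathbf P\{Z>n\}\le Cn^{-1/24}\qquad\text{for all integers }n\ge\bar N.\tag{3.4}$$
Put $b=n^{1/24}\ge N$. We may assume that $b$ is large. Choose a dyadic $H\in(1/(2b),1/b]$. By (3.2), $V_H(f)\le1$ and $V_H(\sigma^2)\le1$.

The scale and speed densities, normalised at $0$, are thus bounded above and below on $[-H,H]$ by absolute constants. Consequently the exit time from this interval has mean at most $CH^2$, and the occupation density accumulated at $0$ before exit is exponential with mean at least $cH$. Hence
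$$\mathbf P\{\ell(0)<b^{-2}\}\le CH^2+C/(b^2H)\le C/b .$$
Let $\rho=f(0)\ell/f$. By Lemma 6.4 and Markov's inequality, with probability at least $1-C/b$,
$$b^{-2}\le\ell(0)\le b^2,\qquad |\rho(x)-\rho(0)|\le b^{7/5}|x|^{2/5}\quad\text{for }|x|\le H .$$

Work on this event. For $h\le1/n$ put $\delta_h=b^4h^{1/3}\le b^{-4}$. Then
$$V_h(\ell)\le V_h(f)+V_h(\rho)\le(bh)^{1/3}+3b^{17/5}h^{1/3}\le\delta_h .$$
Moreover $V_h(f)$, $V_h(\sigma^2)$ and $\ell(0)q_h$ are at most $\delta_h$, and $h^{1/12}\le\ell(0)\le h^{-1/12}$. Lemma 6.5 gives
$$|Q_h-1|\le C\delta_h\le b^8h^{1/3}=(nh)^{1/3}$$
for all these $h$, outside events of total probability at most $C\exp(-cn^{1/6})$. This proves (3.4). In particular $Z<\infty$ almost surely.

*Step 3: pathwise bounds.* Write $h=\hat h$. Since $P_h$ is an orthogonal projection,
$$D(\check f_T)=2\langle P_h\ell,P_hf\rangle-\|P_h\ell\|^2 .$$
The definition of $Z$ gives $\frac12\le Q_h\le2$, so
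$$\frac{h^3}{6Z}\le\|P_h\ell\|^2\le Zh^3,\qquad \sup|P_h\ell|\le\frac{\|P_h\ell\|}h\le Z^{-44}.$$
As $\ell\ge1/(3Z)$ on $[0,h]$ and $\int P_h\ell=0$, the estimator is a probability density. Since $\int f=1$, we always have
$$D(\check f_T)\le2\langle P_h\ell,f\rangle\le1 .\tag{3.5}$$

Apply (3.2) at the dyadic scale lying in $(1/(2N),1/N]$. Together with $\int f=1$, this gives $f(0)\le3N$. On the event $\{Z^{12}\ge N\}$ we therefore have
$$\frac{\|P_hf\|^2}{\|P_h\ell\|^2}\le2Zf(0)^2q_h\le18ZN^{7/3}h^{1/3}\le\frac{18}Z\le\frac1{16},$$
provided $n_0\ge288$. On this event,
$$D(\check f_T)\le-\tfrac12\|P_h\ell\|^2\le-Z^{-272}.\tag{3.6}$$

*Step 4: the balance.* Let $p=\mathbf P\{Z^{12}<N\}$. Either $p=0$, or $N>n_0^{12}$ and $\bar N=N^{24}$. By (3.3) and (3.4), we can choose $n_0$, depending only on $\alpha$, so that in every model
$$p\le\tfrac\alpha4\bar N^{-272},\qquad \mathbf P\{Z\le\bar N\}\ge\tfrac34 .$$
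Then (3.5) and (3.6) give $\mathbf ED(\check f_T)\le-\frac12\bar N^{-272}+p$. In the original units,
$$\mathbf E_xD(\check f_T)\le-\frac{\bar N^{-272}}{4\sigma(x)\sqrt T},\qquad \mathbf P_x\{D(\check f_T)<0\}\ge1-\frac\alpha4 .\tag{3.7}$$
This proves the theorem. $\square$

## 4 Lower bound

We next determine how large an improvement can be guaranteed on $\Sigma_*$.

**Theorem 4.1** *For every integer $k\ge2$ and every $R>0$,*
$$\liminf_{T\to\infty}\ \inf_{\bar f}\ \sup_{S\in\Sigma_*}T^{\frac{2k}{2k-1}}\,\mathbf E_SD(\bar f)\ge-\Pi(k,R),$$
*where the infimum is over all estimators.*

**Proof:** Fix $\tau\in(0,\frac12)$ and define
$$\Omega^{2k-1}=(1-\tau)RT/\kappa,\qquad b^2=\tfrac98\log\Omega,\qquad J=[-b-1,b+1].$$
Let $(e_m)$ be the trigonometric basis of period $|J|$. Let $0\le\chi\le1$ be smooth, supported in $J$ and equal to one on $[-b,b]$, with derivatives bounded uniformly in $T$. Put
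$$w_m=\min\Big\{1,\ \max\Big[\Big(\frac{\omega_m}\Omega\Big)^k,\ \tau\Big(\frac{1+\omega_m}\Omega\Big)^{3/2}\Big]\Big\},\qquad s_m^2=\frac{1-w_m}{Tw_m}.$$
The parameter $\vartheta$ has one coordinate for each of the finitely many $m$ with $w_m<1$. We set
$$\eta=\sum\vartheta_me_m,\qquad S_\vartheta(x)=-x+\frac{\chi(x)\eta(x)}{\sqrt{f_*(x)}},$$
and write the corresponding invariant density as $f_\vartheta=f_*e^{\psi}$.

Let $\gamma$ be the density of independent $\mathcal N(0,s_m^2)$ coordinates. Define
$$|\vartheta|_*=\max\Big\{\Omega^{2/3}\max_{0\le j\le k-2}\sup|\eta^{(j)}|,\ \frac{2\|\chi\sqrt{f_*}\,\eta^{(k-1)}\|}{\sqrt{(1-\tau/2)R}}\Big\},\qquad \zeta=\min\Big\{1,\frac8\tau(1-|\vartheta|_*)_+\Big\}.$$
The prior density $\mu$ is proportional to $\zeta^2\gamma$. By Lemma 6.6 it is supported in $\Sigma_*$ for large $T$. Let $\mathbf E$ refer to the joint law of $\vartheta$ and the stationary path. Every estimator satisfies
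$$\mathbf ED(\bar f)\ge-\mathbf E\|\ell-\mathbf E(f_\vartheta\mid X)\|^2 .\tag{4.1}$$

Let $F_\vartheta$ be the distribution function of $f_\vartheta$. Lemma 6.1 with $u=f_\vartheta(x)(F_\vartheta-1_{[x,\infty)})$ gives
$$\ell(x)-f_\vartheta(x)=\frac1T\int_0^T\frac{K_\vartheta(x,X_t)}{\sqrt{f_\vartheta(X_t)}}\,dW_t-\frac1T\int_{X_0}^{X_T}\frac{K_\vartheta(x,y)}{\sqrt{f_\vartheta(y)}}\,dy,\tag{4.2}$$
where
$$K_\vartheta(x,y)=\frac{2f_\vartheta(x)\,(F_\vartheta(y)-1_{\{y\ge x\}})}{\sqrt{f_\vartheta(y)}} .$$
Put $g_m(x)=\int_JK_0(x,y)e_m(y)\,dy$. Then $\sum\|g_m\|^2\le\|K_0\|^2<\infty$.

The joint density $p(\vartheta,X)$ is Lipschitz and compactly supported in $\vartheta$. Hence the scores
$$\partial_m\log p=\int_0^T\frac{\chi e_m}{\sqrt{f_*}}(X_t)\,dW_t+\partial_m\log\mu(\vartheta)+\partial_m\psi(X_0)$$
have conditional mean zero given $X$. Set $Y=T^{-1}\sum(1-w_m)g_m\,\partial_m\log p$. By Jensen's inequality, the expectation on the right of (4.1) is at most $\mathbf E\|\ell-f_\vartheta-Y\|^2$. Write $\ell-f_\vartheta-Y=A_1+A_2+A_3$, where $A_1$ collects the stochastic integrals, $A_2$ the prior scores, and $A_3$ the rest.

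Let $\tilde K(x,y)=\sum(1-w_m)g_m(x)e_m(y)$. On $\mathbb R\times J$ we have $K_0-\tilde K=\sum_{m\in\mathbb Z}w_m\,g_m\otimes e_m$. Itô's isometry and Lemmas 6.6 and 6.7 yield
$$T\,\mathbf E\|A_1\|^2=\mathbf E\big\|K_\vartheta-\chi(y)e^{\psi(y)/2}\tilde K\big\|^2\le\sum w_m^2\|g_m\|^2+o(\Omega^{-1}).$$

Next, $\partial_m\log\mu=-\vartheta_m/s_m^2+2\partial_m\zeta/\zeta$. The gradient of $\zeta$ is bounded by a power of $T$. By Lemma 6.6, $\zeta=1$ outside a set whose $\gamma$-measure is smaller than any power of $1/T$. Therefore
$$T\,\mathbf E\|A_2\|^2\le\sum w_m(1-w_m)\|g_m\|^2+o(\Omega^{-1}).$$
Also $\mathbf E\langle A_1,A_2\rangle=0$, because $\mathbf E(A_1\mid\vartheta)=0$.

By Lemma 6.7(i), the last term of (4.2) has squared norm at most $CT^{-2}(1+|X_0|+|X_T|)^3$. The variable $\partial_m\psi(X_0)$ is the centred version of $2\int_0^{X_0}\chi e_m/\sqrt{f_*}$. By Bessel's inequality, the variances of these variables add up to at most $4\mathbf E|\int_0^{X_0}\chi^2/f_*|\le Cb$. Thus $\mathbf E\|A_3\|^2=O(b/T^2)=o(1/(T\Omega))$.

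Combining these bounds with Lemma 6.7(iii), we obtain
$$\mathbf ED(\bar f)\ge-\frac1T\sum w_m\|g_m\|^2-\frac{o(1)}{T\Omega}\ge-\frac{(2k-1)\kappa+C\tau+o(1)}{T\Omega},$$
with $C$ independent of $\tau$. Letting $T\to\infty$ and then $\tau\to0$ proves the theorem. $\square$

## 5 Estimator

In this section $\sigma\equiv1$. For large $T$ put
$$a=\log\log T,\quad\varepsilon=1/a,\quad\Lambda=(\log T)^{1/4},\quad M=e^{\sqrt{\log T}},\quad I=[-a,a].$$
Note that $M=T^{o(1)}$, while $e^{-M}$ is smaller than any power of $1/T$.

Fix a smooth $\beta\ge0$ which vanishes outside $[-1,1]$, equals one on $[-\frac14,\frac14]$, and satisfies $\sum_{j\in\mathbb Z}\beta(x+j)^2=1$. Let $\beta_a=\beta(\cdot/a)$, and let $(e_m)$ have period $a$. The functions $\varphi_m=\beta_ae_m$ are orthonormal in $L^2(\mathbb R)$.

Let $m_0=\lceil M^5\rceil$ and $m_{j+1}=\lceil(1+\varepsilon)m_j\rceil$. The *blocks* are the sets $B=\{m:m_j\le|m|<m_{j+1}\}$ with $m_{j+1}\le T^{2/5}$. Denote by $\omega_B$ the lowest frequency in $B$, and put
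$$y_m=\langle\ell,\varphi_m\rangle,\qquad\theta_m=\langle f,\varphi_m\rangle,\qquad v_B=\frac4{Ta}\sum_{m\in B}\omega_m^{-2}.$$
We write $y_B,\theta_B$ for the vectors of coefficients in a block. The Stein weights are
$$\hat w_B=\min\{1,\ v_B/|y_B|^2\}\;1_{\{|y_B|^2\le v_B/\varepsilon\}} .$$

Let $\mathcal G$ be the event that the following conditions hold:

- (G1) $1/M\le\ell\le M$ on $I$, and $V(\ell,J)\le\Lambda T^{-1/2}$ for every interval $J\subset I$ of length $T^{-1/2}$;
- (G2) $\int_{-a/4}^{a/4}\ell\ge1-\varepsilon^3$;
- (G3) $Z\le T^{25}$, where $Z$ is the statistic of Section 3.

For $T\ge T_0$ define
$$\tilde f_T=\ell-1_{\mathcal G}\sum_B\hat w_B\sum_{m\in B}y_m\varphi_m,\qquad \hat f_T=\frac1T\,\check f_T+\Big(1-\frac1T\Big)\tilde f_T .$$
For $T<T_0$ put $\hat f_T=\check f_T$. No parameter of $\Sigma_*$ enters this definition.

**Theorem 5.1** *Let $\alpha\in(0,1)$, and let $n_0$ and $T_0$ be sufficiently large, depending only on $\alpha$.*

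*(a) For all $T>0$, all $S$ with $(S,1)\in\Sigma$, and all $x\in\mathbb R$,*
$$\mathbf E_xD(\hat f_T)<0,\qquad\mathbf P_x\{D(\hat f_T)<0\}\ge1-\alpha .$$

*(b) For every integer $k\ge2$ and every $R>0$, the estimator is second order minimax:*
$$\lim_{T\to\infty}\ \sup_{S\in\Sigma_*(k,R)}T^{\frac{2k}{2k-1}}\,\mathbf E_SD(\hat f_T)=-\Pi(k,R).$$

**Proof:** By Theorem 3.1 we may assume $T\ge T_0$. Convexity gives
$$D(\hat f_T)\le T^{-1}D(\check f_T)+(1-T^{-1})D(\tilde f_T).\tag{5.1}$$
By orthonormality,
$$D(\tilde f_T)=1_{\mathcal G}\sum_BD_B,\qquad D_B=\hat w_B^2|y_B|^2-2\hat w_B\langle y_B,y_B-\theta_B\rangle .$$
Since $|y_m|,|\theta_m|\le\sqrt{2/a}$, we always have $D(\tilde f_T)\le2\sum_B\sum_{m\in B}|y_m\theta_m|\le T$.

*Step 1: shrinkage is rarely harmful, whatever the trend.* We show that, for any initial law,
$$\mathbf P\{D(\tilde f_T)>0\}\le e^{-M}.\tag{5.2}$$
Call $f$ *regular* if $V(f,J)\le2\Lambda T^{-1/2}$ for every interval $J\subset I$ of length $T^{-1/2}$. If $f$ is not regular, Lemma 6.3 gives $\mathbf P(\mathcal G)\le C\exp(-c\sqrt T/M)\le e^{-M}$.

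Suppose that $f$ is regular, and put $r=\int_I\ell\big/\int_If$. On $\mathcal G$ we have $r\ge1-\varepsilon^3$, because $f$ has total mass one. Fix a block, drop its index, and let $z=y-r\theta$. By Lemma 6.8, on $\mathcal G$ and outside an event of probability at most $e^{-M}$, all blocks satisfy
$$\big||z|^2-v\big|\le C\varepsilon^2v,\qquad|\langle z,\theta\rangle|\le C\varepsilon^2|\theta|\sqrt v .\tag{5.3}$$

If $\hat w\ne0$, then $|y|^2\le v/\varepsilon$, and so $r|\theta|\le|y|+|z|\le C\sqrt{v/\varepsilon}$. It follows from (5.3) that both $|y|^2$ and $\langle y,z\rangle$ are at least $(1-C\varepsilon^{3/2})v$. Now
$$\langle y,y-\theta\rangle=(1-r^{-1})|y|^2+r^{-1}\langle y,z\rangle .$$
If $r\ge1$, this is a convex combination of those two quantities. If $r<1$, the first term is at least $-2\varepsilon^2v$. In both cases $\langle y,y-\theta\rangle\ge(1-\varepsilon)v$ for large $T_0$. As $\hat w|y|^2\le v$, we conclude that
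$$D_B\le-(1-2\varepsilon)\hat w_Bv_B\le0 .\tag{5.4}$$
This also holds when $\hat w_B=0$, and it proves (5.2).

*Step 2: proof of (a).* The probability statement follows from (3.7), (5.1) and (5.2). The same relations and (G3) give
$$\mathbf E_xD(\hat f_T)\le-\tfrac14T^{-3/2}\bar N^{-272}+T\min\big\{e^{-M},\ \mathbf P_x(Z\le T^{25})\big\}.$$
Take $T_0\ge n_0$. If $N\le T^{300}$, the gain is at least a fixed negative power of $T$, which exceeds $Te^{-M}$.

If $N>T^{300}$, the gain is at least a fixed negative power of $N$. In this case $\{Z\le T^{25}\}\subset\{Z^{12}<N\}$, so by (3.3) the second term is at most $CN\exp(-cN^{1/6})$. In both cases the sum is negative once $T_0$ is large enough.

*Step 3: the test is passed on $\Sigma_*$.* From now on $X$ is stationary, and all estimates are uniform on $\Sigma_*$. The conditions on $S$ give $f(x)\le Ce^{-2\gamma_*|x|}$. On $I$ they give $|\log f|\le Ca^{\nu_*+1}=o(\log M)$ and $|(\log f)'|=o(\Lambda)$. In particular $f$ is regular, and $r\le1+\varepsilon$ for large $T$.

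Since $\mathbf E_S\ell=f$, Markov's inequality shows that (G2) holds with probability tending to one. By Lemma 6.4, with probability tending to one, $\rho=\ell/f$ satisfies $|\rho(x)-\rho(y)|\le T^{-2/5}|x-y|^{2/5}$ on $I$. As $r$ is an average of $\rho$, we then have $\rho=1+o(1)$ on $I$, and (G1) follows.

Suppose that $|X_0|\le a-1$. For $h\le1/T$, the normalised model of Section 3 has $V_h(f)\le2\Lambda\sqrt Th$ and $q_h\le C\Lambda^2Th^2$. Both are at most $(Th)^{1/3}$, so $N\le\lceil T\rceil$. By (3.4), (G3) holds with probability tending to one. Hence $\mathbf P_S(\mathcal G)\to1$.

*Step 4: proof of (b).* Work on the part of $\mathcal G$ where (5.3) holds. There $|y|^2\le(1+C\varepsilon)(|\theta|^2+v)$, so $\hat w\ge v/(v+|\theta|^2)-C\varepsilon$. By (5.4), for every $w\in[0,1]$,
$$D_B\le-\frac{v_B^2}{v_B+|\theta_B|^2}+C\varepsilon v_B\le w^2|\theta_B|^2-(2w-w^2)v_B+C\varepsilon v_B .\tag{5.5}$$
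Let $\Omega^{2k-1}=RT/\kappa$. For blocks with $\omega_B<\sqrt\varepsilon\,\Omega$ we use $D_B\le0$. For the others we use (5.5) with $w=w_B=\min\{1,(\omega_B/\Omega)^k\}$. The sums below run over these latter blocks.

Write $(\beta_af)^{(k)}=\beta_a(f-f_*)^{(k)}+g$. The densities of the class are bounded in the Sobolev space $H^k$, so $g$ is supported in $I$ and $\|g'\|\le C$. Up to signs and the exchange of $m$ with $-m$, integration by parts identifies $\omega_m^k\theta_m$ with $\langle(f-f_*)^{(k)},\varphi_m\rangle+\int ge_m$. The squares of the first terms add up to at most $R$. Those of the second add up to at most $C/(\varepsilon\Omega^2)$. Thus
$$\sum w_B^2|\theta_B|^2\le(R+o(1))\,\Omega^{-2k}=\frac{\kappa+o(1)}{T\Omega}.$$

Since $M^5\ll\sqrt\varepsilon\,\Omega$ and $a\Omega\ll T^{2/5}$, convergence of Riemann sums gives
$$\sum(2w_B-w_B^2)v_B=\frac{4+o(1)}{\pi T\Omega}\Big(\frac2{k-1}-\frac1{2k-1}+1\Big)=\frac{2k\kappa+o(1)}{T\Omega}.$$
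Finally, $\varepsilon\sum v_B=O(\sqrt\varepsilon/(T\Omega))$. So, with probability tending to one,
$$D(\tilde f_T)\le-\frac{(2k-1)\kappa+o(1)}{T\Omega}=-(\Pi(k,R)+o(1))\,T^{-\frac{2k}{2k-1}}.$$
The complementary event contributes at most $Te^{-M}$ to the expectation, and $\mathbf E_SD(\check f_T)\le0$. Together with (5.1) and Theorem 4.1, this proves (b). $\square$

**Remark 5.2** The value $\alpha=0$ is impossible. For $\sigma\equiv1$ and fixed $x$, the laws of the path are mutually equivalent. If $D(\bar f)\le0$ almost surely in each model, then almost surely this holds for a countable dense family of invariant densities at once. Letting $f\to\ell$ in $L^2$ along this family gives $\bar f=\ell$.

**Remark 5.3** The second order risk of [4] is $\mathbf E_SD(\bar f)$ plus the second order risk of $\ell$. The latter is $O(T^{-3/2})$, which is negligible for $k\ge2$. The constant stated in [4] is $2\Pi(k,R)$. By Theorem 4.1 above, the lower bound of [4] is valid but cannot be attained, so the constant in Theorem 4.1 of [4] has to be corrected. The extra half comes from the terms at the ends of the short intervals in Lemma 5.2 of that paper. The correction removes the discrepancy with the constant of [9] which is discussed in Remark 4.4 of [4].

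**Remark 5.4** We have not optimised the exponents, and the constants $n_0$ and $T_0$ given by the proofs are far too large for practical use. The theorems show that uniform domination is possible and is compatible with the optimal second order gain. We do not claim that $\check f_T$ or $\hat f_T$ is admissible.

## 6 Proofs of technical lemmas

Lemmas 6.1, 6.3, 6.4 and 6.8 hold for every initial law.

**Lemma 6.1** *Let $u$ have locally bounded variation, and let $U=u/(\sigma^2f)$. Then*
$$\int\frac\ell f\,du=\frac2T\int_{X_0}^{X_T}U(y)\,dy-\frac2T\int_0^T(U\sigma)(X_t)\,dW_t .\tag{6.1}$$

**Proof:** Apply the Itô–Tanaka formula to a primitive of $U$. The semimartingale local time is $T\sigma^2\ell$, and $dU=du/(\sigma^2f)-2US\sigma^{-2}dy$. By the occupation formula, the second part of $dU$ cancels the drift. $\square$

We use two special cases.

(I) If $u=c_01_{[x,y)}$, the left side of (6.1) is $\rho(x)-\rho(y)$, where $\rho=c_0\ell/f$.

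(II) Let $\varphi$ be bounded and supported in a compact interval $J$, and take
$$u(x)=\int_{J\cap(-\infty,x]}f\cdot\Big(\varphi-\frac{\langle f,\varphi\rangle}{\int_Jf}\Big).$$
Then $U$ vanishes outside $J$. The left side of (6.1) is $\langle\ell,\varphi\rangle-r_J\langle f,\varphi\rangle$, where $r_J=\int_J\ell\big/\int_Jf$.

The next proof uses the method of Gaussian mixtures (see [5]), with an imaginary parameter for the lower tail.

**Lemma 6.2** *Let $\xi$ be the terminal value of a continuous vector local martingale starting at zero, and let $\Gamma$ be its terminal bracket matrix. Fix a vector $\theta$ and numbers $q,v>0$ and $0<\delta\le\frac12$. Outside an event of probability at most $4\exp(-\delta^2v/(2q))$, the inequality $\|\Gamma\|_{\rm op}\le q$ implies*
$$(1-\delta)(\operatorname{tr}\Gamma-\delta v)\le|\xi|^2\le(1+\delta)(\operatorname{tr}\Gamma+\delta v),\qquad|\langle\xi,\theta\rangle|\le\delta|\theta|\sqrt v .$$

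**Proof:** By stopping, we may assume that $\|\Gamma\|_{\rm op}\le q$ always. For every real vector $t$,
$$\mathbf Ee^{\langle t,\xi\rangle-\langle t,\Gamma t\rangle/2}=\mathbf Ee^{i\langle t,\xi\rangle+\langle t,\Gamma t\rangle/2}=1 .$$
The first identity gives the bound on $\langle\xi,\theta\rangle$ by Chernoff's argument.

Integrate both identities over $t\sim\mathcal N(0,s\,\mathrm{Id})$ with $s=\delta/q$. Fubini's theorem applies because $sq<1$. We obtain
$$\mathbf E\Big[\det(\mathrm{Id}\pm s\Gamma)^{-1/2}\exp\big\{\pm\tfrac s2\langle\xi,(\mathrm{Id}\pm s\Gamma)^{-1}\xi\rangle\big\}\Big]=1 .$$
Since $\det(\mathrm{Id}\pm s\Gamma)\le e^{\pm s\operatorname{tr}\Gamma}$, it follows that
$$\mathbf E\exp\Big\{\pm\frac s2\Big(\frac{|\xi|^2}{1\pm\delta}-\operatorname{tr}\Gamma\Big)\Big\}\le1 .$$
Markov's inequality completes the proof. $\square$

**Lemma 6.3** *Let $\frac13\le\sigma^2\le3$ on a compact interval $J$, and let $0<\delta\le1$ and $\lambda>0$. If $V(f,J)>2\delta$, then*
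$$\mathbf P\big\{V(\ell,J)\le\delta,\ \max_J\ell\ge\lambda\big\}\le C\exp(-c\,\delta^2\lambda T/|J|).$$

**Proof:** We may assume that $\delta^2\lambda T/|J|$ is large. Choose $x<y$ in $J$, at minimal distance, with $|\log f(x)-\log f(y)|=2\delta$. Use (I) with $c_0=f(x)$. By minimality, $|U|\le C$.

On the event considered, $\ell(x)\ge\lambda/3$ and $|\log(\rho(y)/\rho(x))|\ge\delta$. Hence $|\rho(x)-\rho(y)|\ge\delta\ell(x)/2$. By (6.1), the martingale $\xi=\int(U\sigma)(X)\,dW$ then satisfies
$$|\xi_T|\ge\tfrac14T\delta\ell(x)-C|J|\ge\tfrac18T\delta\ell(x),\qquad\langle\xi\rangle_T\le CT|J|\ell(x).$$
Take $s=c_1\delta/|J|$ with a small absolute constant $c_1$. Then $s|\xi_T|-s^2\langle\xi\rangle_T/2\ge c\delta^2\lambda T/|J|$. Now apply Markov's inequality to the exponential supermartingales of $\pm s\xi$. $\square$

**Lemma 6.4** *Let $|J|^2\le T$, and suppose that $\frac13\le\sigma^2\le3$ and $1/L\le f/c_0\le L$ on $J$. Put $\rho=c_0\ell/f$. Then $\mathbf E\ell(x)\le CL^2/|J|$ for $x\in J$, and*
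$$\mathbf E\sup_{x\ne y\in J}\frac{|\rho(x)-\rho(y)|}{(|x-y|/|J|)^{2/5}}\le\frac{CL^2}{\sqrt T}.$$

**Proof:** Write $\|\cdot\|_p$ for the norm of $L^p(\mathbf P)$. By (I) and the Burkholder–Davis–Gundy inequality,
$$\|\rho(x)-\rho(y)\|_{12}\le CL\Big(\frac{|x-y|}T+\frac1{\sqrt T}\Big\|\int_x^y\ell\,\Big\|_6^{1/2}\Big).\tag{6.2}$$
Since $\int\ell=1$, this is at most $CL/|J|$, and the average of $\rho$ over $J$ is at most $L/|J|$. Hence $\|\ell(x)\|_{12}\le CL^2/|J|$ on $J$. Inserting this into (6.2) bounds its right side by $CL^2T^{-1/2}(|x-y|/|J|)^{1/2}$. Kolmogorov's criterion applies, because $\frac25<\frac12-\frac1{12}$. $\square$

**Lemma 6.5** *In the notation of Section 3, assume (3.1). Let $h^{1/3}\le\delta\le\frac12$, $V_h(f)\le\delta$ and $V_h(\sigma^2)\le\delta$. Outside an event of probability at most $4\exp(-ch^{-1/6})$, the conditions $V_h(\ell)\le\delta$ and $h^{1/12}\le\ell(0)\le h^{-1/12}$ imply*
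$$|Q_h-1-\ell(0)q_h|\le C\delta\,(1+\ell(0)q_h).$$

**Proof:** Let $y_i=\langle\ell,\varphi_i\rangle$, $\theta_i=\langle f,\varphi_i\rangle$, $r=\ell(0)/f(0)$ and $\bar v=\ell(0)h^3/3$. Apply (II) on each cell. On the $i$th cell $U_i=\Phi_i+O(\delta h)$, where $\Phi_i$ is the triangular primitive of $\varphi_i$ and $\int\Phi_i^2=h^4/12$.

Under the stated conditions, the ratios $r_J$ of all cells equal $r(1+O(\delta))$. Each boundary term in (6.1) is $O(h^3)$. Thus $y=r\theta+\xi+\Delta$, where $\xi_i=-2\int_0^1(U_i\sigma)(X)\,dW$ and
$$|\Delta|\le C\delta r|\theta|+Ch^{5/2}\le C\delta\big(r|\theta|+\sqrt{\bar v}\big).$$
The bracket of $\xi$ is diagonal, with entries $4\int U_i^2\sigma^2\ell=\ell(0)h^4(\frac13+O(\delta))$.

Apply Lemma 6.2 with $q=Ch^{4-1/12}$ and $v=h^{3+1/12}/3\le\bar v$. Here $\delta^2v/q\ge ch^{-1/6}$. Outside the exceptional event, $|\xi|^2=\bar v(1+O(\delta))$ and $|\langle\xi,\theta\rangle|\le\delta|\theta|\sqrt{\bar v}$. Hence $|y|^2=(r^2|\theta|^2+\bar v)(1+O(\delta))$. It remains to note that $|y|^2=Q_h\bar v$ and $r^2|\theta|^2=\ell(0)q_h\bar v$. $\square$

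**Lemma 6.6** *In the notation of Section 4, the $\gamma$-measure of $\{|\vartheta|_*>1-\tau/8\}$ is smaller than any power of $1/T$. Uniformly in $|\vartheta|_*\le1$, we have $\sup|\psi|\to0$, and $S_\vartheta\in\Sigma_*$ for large $T$.*

**Proof:** Under $\gamma$, the variable $\eta^{(j)}(x)$ has variance $|J|^{-1}\sum\omega_m^{2j}s_m^2$. For $j\le k-2$ this is at most $C(\Omega^{3/2}+\Omega^{2j+1})/T\le C\Omega^{-3/2}$. By Bernstein's inequality for trigonometric polynomials, $\sup|\eta^{(j)}|$ is at most twice the maximum over a grid of mesh $1/\Omega$. So it exceeds $\Omega^{-2/3}/2$ with probability at most $Cb\Omega\exp(-c\Omega^{1/6})$.

For $j=k-1$, the mean of $4\|\chi\sqrt{f_*}\eta^{(k-1)}\|^2$ is at most
$$\frac{4+o(1)}{\pi T}\int_0^\Omega(\Omega^k\omega^{k-2}-\omega^{2k-2})\,d\omega=(1-\tau+o(1))R .$$
As a function of the variables $\vartheta_m/s_m$, this norm is Lipschitz with constant $C\max\omega_m^{k-1}s_m\le C\Omega^{-1/2}$. Gaussian concentration proves the first assertion.

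Now let $|\vartheta|_*\le1$. We have $\psi'=2\chi\eta/\sqrt{f_*}$. On $J$, the function $f_*^{-1/2}$ and its first $k$ derivatives are bounded by $\Omega^{9/16+o(1)}$. Since $\frac9{16}<\frac23$, the functions $\psi,\psi',\dots,\psi^{(k-1)}$ tend to zero uniformly, and $\psi^{(k)}=2\chi\eta^{(k-1)}/\sqrt{f_*}+o(1)$. This gives the two pointwise conditions on $S_\vartheta$. Moreover,
$$f_\vartheta^{(k)}-f_*^{(k)}=2e^\psi\chi\sqrt{f_*}\,\eta^{(k-1)}+o(1)(1+|x|)^kf_* ,$$
whose squared norm is at most $(1-\tau/2)R+o(1)$. $\square$

**Lemma 6.7** *In the notation of Section 4, let $\underline f(x,y)=\min\{f_*(x),f_*(y)\}$. Uniformly in $|\vartheta|_*\le1$:*

*(i) $|K_\vartheta(x,y)|\le C\underline f(x,y)/\sqrt{f_*(y)}$;*

*(ii) $\|K_\vartheta-\chi(y)e^{\psi(y)/2}K_0\|^2=o(1/\Omega)$;*

*(iii) $\sum_{m\in\mathbb Z}w_m\|g_m\|^2\le\big((2k-1)\kappa+C\tau+o(1)\big)/\Omega$, with $C$ independent of $\tau$.*

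**Proof:** (i) Since $\psi$ is bounded, it suffices to consider $\vartheta=0$. By symmetry let $y>x$. If $y\ge0$, use $1-F_0(y)\le Cf_*(y)$. If $y<0$, then $f_*(x)=\underline f(x,y)$.

(ii) By (i), both kernels are bounded by $C\underline f^{1/2}$. The complement of $[-b,b]^2$ therefore contributes $O(e^{-b^2})=O(\Omega^{-9/8})$.

Integrating $\psi'$ and using $\int f_*e^\psi=1$, we get $|\psi|\le C\Omega^{-2/3}/\sqrt{f_*}$. So $f_\vartheta(x)$, $f_\vartheta(y)$, $F_\vartheta(y)$ and $1-F_\vartheta(y)$ differ from their values at $\vartheta=0$ by relative errors at most $C\Omega^{-2/3}\underline f^{-1/2}$. On $[-b,b]^2$ the difference of the kernels is thus $O(\Omega^{-2/3})$, and it contributes $O(b^2\Omega^{-4/3})$.

(iii) As a function of $y$, the kernel $K_0$ jumps by $-2\sqrt{f_*(x)}$ at $y=x$. Elsewhere its derivative is $2f_*(x)\sqrt{f_*(y)}+yK_0(x,y)$, which belongs to $L^2(\mathbb R^2)$. For $m\ne0$, integration by parts gives
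$$\omega_mg_m=\pm2\sqrt{f_*}\,e_{-m}1_J+g_{m,1}+g_{m,2}.$$
Here $g_{m,1}$ comes from the endpoints of $J$ and satisfies $\|g_{m,1}\|^2=o(1/|J|)$ uniformly in $m$. By Bessel's inequality, $\sum\|g_{m,2}\|^2\le C$. The squared norms of the leading terms for $m$ and $-m$ add up to at most $8/|J|$.

Next,
$$\sum_{m\ne0}\frac{4w_m}{|J|\omega_m^2}\le\frac4\pi\int_0^\infty\frac{\min\{1,(\omega/\Omega)^k\}}{\omega^2}\,d\omega+\frac{C\tau+o(1)}\Omega=\frac{(2k-1)\kappa+C\tau+o(1)}\Omega .$$
Finally, $w_0+\max_{m\ne0}w_m/\omega_m^2=O(b^2\Omega^{-3/2})$. Minkowski's inequality now gives (iii). $\square$

**Lemma 6.8** *In the notation of Section 5, let $f$ be regular and let $T$ exceed an absolute constant. Outside an event of probability at most $e^{-M}$, conditions (G1) and (G2) imply (5.3) for all blocks.*

**Proof:** Let $g=f/\max_If$. Interpolate $\log g$ linearly on a uniform grid of $I$ with step between $T^{-1/2}/2$ and $T^{-1/2}$. Let $g_1$ be the exponential of the interpolant. Regularity gives, on $I$,
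$$|g_1'|\le4\Lambda,\qquad|g-g_1|\le2\Lambda T^{-1/2},\qquad g\ge e^{-9\Lambda a}\ge1/M .$$

Put $\Phi_m=\beta_a\tilde e_m=\pm\varphi_{-m}/\omega_m$ and $\Delta_m(x)=\int_{-a}^xg\varphi_m-g(x)\Phi_m(x)$. Integration by parts gives
$$\Delta_m(x)=(g_1-g)(x)\Phi_m(x)-\int_{-a}^x(\beta_ag_1)'\,\tilde e_m+\int_{-a}^x(g-g_1)\varphi_m .$$
A block has at most $2T^{2/5}$ elements, and $\omega_B^2\le T$. Bessel's inequality therefore yields $\sum_{m\in B}\Delta_m(x)^2\le C\Lambda^2a/\omega_B^2$ on $I$.

Apply (II) to $\varphi_m$ with $J=I$. Since $\Phi_m(a)=0$,
$$U_m(x)=\Phi_m(x)+\frac1{g(x)}\Big(\Delta_m(x)-\Delta_m(a)\,\frac{\int_{-a}^xg}{\int_Ig}\Big).$$
So the vectors $U=(U_m)_{m\in B}$ and $\Phi=(\Phi_m)_{m\in B}$ satisfy
$$|U-\Phi|^2\le M^3/\omega_B^2,\qquad|\Phi|^2=\beta_a^2\,Tv_B/4 .\tag{6.3}$$
Put $q=16M^3/(T\omega_B^2)$. A block has at least $2\varepsilon M^5$ elements, so $v_B\ge\varepsilon^2M^2q/8$.

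By (6.1), $z$ is the sum of a boundary term and the terminal value $\xi$ of a martingale. By (6.3), the boundary term has norm at most $Ca\sqrt{v_B/T}\le\varepsilon^2\sqrt{v_B}$. The bracket of $\xi$ is $\Gamma=4T^{-1}\int UU^{\top}\ell$. Orthonormality of the $\varphi_m$, the bound $\ell\le M$ and (6.3) give $\|\Gamma\|_{\rm op}\le q$. Also by (6.3),
$$\Big|\sqrt{\operatorname{tr}\Gamma}-\Big(v_B\int\beta_a^2\ell\Big)^{1/2}\Big|\le\sqrt q .$$
Hence (G2) implies $\operatorname{tr}\Gamma=v_B(1+O(\varepsilon^2))$.

Lemma 6.2 with $\delta=\varepsilon^2$ and $v=v_B$ now gives (5.3), outside an event of probability at most $4\exp(-\varepsilon^6M^2/16)$. There are fewer than $T$ blocks, so the total exceptional probability is at most $e^{-M}$. $\square$
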